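# The Price of Predicting Values Before the Assortment in Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Luo (2024) reduce contextual multinomial logit (MNL) bandits to an unusual regression problem. The oracle commits to one vector of item values, and only then learns on which assortment it is scored. We ask what this order of moves costs. With the opposite order, Bayes' rule has regret at most $\log|\mathcal F|$ for a value class $\mathcal F$. For assortments of size at most $K$ and values in $[0,V]$, $V\ge1$, we show that the long-horizon minimax regret against adversarial purchases is exactly $\sqrt{K(1+(K-1)V)}\,\log|\mathcal F|$. When purchases follow the model, it drops to $\Theta(\log(1+KV)\log|\mathcal F|)$. One closed-form aggregation rule attains both rates. As a consequence, we obtain a polynomial-time algorithm for linear MNL bandits whose $\sqrt T$ regret is logarithmic in the parameter norm.

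## 1 Introduction

In a contextual MNL bandit, a learner repeatedly offers at most $K$ of $N$ items to a customer, whose purchase depends on unknown item values. Zhang and Luo (2024) handle a general class $\mathcal F$ of value functions through an online log loss oracle. Their learner computes the assortment from the oracle's prediction, so the prediction must come first.

This order blocks the usual route to fast rates. On one fixed assortment, a mixture of MNL models is again an MNL model, but the values that represent the mixture change with the assortment. Zhang and Luo give oracles with $\sqrt T$ regret, remark that their loss does not seem to be mixable, and leave fast rates open. We ask a more basic question:

> *How much is lost when many logit models must be replaced by a single one that serves every assortment at once?*

**Contributions.** We answer this question for values in $[0,V]$, where no purchase has value $1$. The setting of Zhang and Luo is $V=1$. Table 1 summarizes the results.

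- In Section 3, purchases are adversarial. The loss is mixable, and its optimal mixability constant is exactly $1/\Gamma$, where $\Gamma=\sqrt{K(1+(K-1)V)}$. No lower bound on the values is needed. For the linear class with norm bound $B$, the regret is logarithmic in $B$ if the values are normalized to $[0,1]$. Without normalization it is exponential in $B$, even for improper oracles.
- In Section 4, purchases follow a function in $\mathcal F$. The price falls exponentially, to $\Theta(\log(1+KV))$. The lower bound comes from a Condorcet cycle and holds for i.i.d. data.
- In Section 5, we derive a polynomial-time bandit algorithm with regret $\widetilde O(\sqrt{dKNT})$ for the $d$-dimensional linear class, under adversarial contexts and rewards. Zhang and Luo asked whether an efficient algorithm can have $\sqrt T$ regret without exponential dependence on $B$, even for small $K$.

**Table 1.** Log loss regret for a finite class and $K\ge2$. The last two rows are minimax values over classes of a given size, for large $N$ and $T$.

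| Order of moves | Adversarial purchases | Stochastic purchases |
|---|---|---|
| Assortment first (Bayes' rule) | $\le\log\lvert\mathcal F\rvert$ | $\le\log\lvert\mathcal F\rvert$ |
| Values first, in $[\beta,1]$ (Zhang and Luo, 2024) | $O(\sqrt{T\log\lvert\mathcal F\rvert}\log\frac K\beta)$ | same |
| Values first, in $[0,1]$ (**this work**) | $K\log\lvert\mathcal F\rvert$ | $\Theta(\log K\log\lvert\mathcal F\rvert)$ |
| Values first, in $[0,V]$ (**this work**) | $\Gamma\log\lvert\mathcal F\rvert$ | $\Theta(\log(KV)\log\lvert\mathcal F\rvert)$ |

**Related works.** The link between mixability and constant regret is due to Vovk (1998) and Haussler et al. (1998). Kamalaruban et al. (2015) study when a change of variables makes a mixable loss exp-concave. In the usual log-value coordinates, the exp-concavity constant of the logit loss is about the smallest choice probability, which can be exponentially small in $B$. Hazan et al. (2014) show that proper logistic regression cannot avoid an exponential constant in fast rates. Foster et al. (2018) remove it by improper Bayesian averaging, which requires knowing the set of alternatives when predicting.

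The semi-bandit oracle of Qin and Zhang (2026) also predicts before the subset is chosen, but its squared loss separates over items. For linear MNL bandits, Lee and Oh (2024, 2025) obtain $\widetilde O(d\sqrt T)$ regret plus a lower-order term that can be exponential in $B$. Our bandit bound has no such term, at the cost of a factor $\sqrt{KN}$.

## 2 Notations and Preliminary

Let $\mathcal S$ be the nonempty subsets of $[N]$ of size at most $K$. For $v\in[0,\infty)^N$, put $v_0=1$ and
$$\mu_i(S,v)=\frac{v_i}{1+\sum_{j\in S}v_j},\qquad i\in S\cup\{0\}.$$
We assume $V\ge1$ and $2\le K\le N$. (For $K=1$, our rule below is the Bayes mixture.) Throughout,
$$\Gamma=\sqrt{K(1+(K-1)V)},\qquad \eta=1/\Gamma,\qquad L=\log(1+KV).$$
Note that $\Gamma^2-1=(K-1)(1+KV)$. Hence $1\le L\le2\log\Gamma\le\Gamma$.

The oracle knows a class $\mathcal F$ of functions $\mathcal X\to[0,V]^N$. In round $t$, it announces $f_t:\mathcal X\to[0,\infty)^N$. An adversary then picks a context $x_t$ and an assortment $S_t\in\mathcal S$, and a purchase $i_t\in S_t\cup\{0\}$ is revealed. Write $\ell_t(f)=-\log\mu_{i_t}(S_t,f(x_t))$ and $\Lambda_t(f)=\sum_{s\le t}\ell_s(f)$. We consider two settings.

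- **Adversarial purchases.** The adversary also picks $i_t$. The regret is $\mathrm{Reg}=\sum_{t\le T}\ell_t(f_t)-\inf_{f\in\mathcal F}\Lambda_T(f)$, where the infimum is assumed finite.
- **Stochastic purchases.** Here $i_t\sim\mu(S_t,f^\star(x_t))$ for an unknown $f^\star\in\mathcal F$. The expected regret against $f^\star$ is
$$\mathrm{Est}=\mathbb E\sum_{t\le T}\mathrm{KL}\big(\mu(S_t,f^\star(x_t))\,\|\,\mu(S_t,f_t(x_t))\big).$$

We use two running examples, each with a uniform prior $p_1$ and a complexity $C_{\mathcal F}$.

- (Finite class) $C_{\mathcal F}=\log|\mathcal F|$.
- (Linear class) $f_{\theta,i}(x)=Ve^{\theta^\top x_i-B}$, where $\theta,x_i\in\mathbb R^d$, $\|\theta\|_2\le B$ and $\|x_i\|_2\le1$. Here $C_{\mathcal F}=d\log(1+BT)+4$. The *normalized* class has $V=1$, and the *unnormalized* class has $V=e^B$.

The following bound is standard. All proofs are in the appendix.

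**Lemma 1.** For both classes, any data, any $\alpha\in(0,1]$ and any $f^\star\in\mathcal F$ with finite loss,
$$-\log\mathbb E_{f\sim p_1}e^{-\alpha(\Lambda_T(f)-\Lambda_T(f^\star))}\le C_{\mathcal F}.$$

## 3 MNL Regression with Adversarial Purchases

### 3.1 A Change of Variables Leads to Fast Rates

The loss is not convex in the values, and averaging log-values lets one tiny value ruin a prediction. We instead average, item by item, the quantity
$$\phi(u)=(1+Ku)^{-\eta}.$$
This is a power of the no-purchase probability when $K$ copies of an item of value $u$ are offered.

> **Algorithm 1** (learning rate $\alpha$). In round $t$, let $p_t(df)\propto e^{-\alpha\Lambda_{t-1}(f)}p_1(df)$, and announce
> $$f_{t,i}(x)=\phi^{-1}\big(\mathbb E_{f\sim p_t}\,\phi(f_i(x))\big),\qquad i\in[N].$$

The rule treats items separately, yet it handles all assortments simultaneously.

**Lemma 2.** For every $S\in\mathcal S$ and $i\in S\cup\{0\}$, the quantity $\mu_i(S,v)^\eta$ is a concave function of $w=(\phi(v_1),\dots,\phi(v_N))\in[\phi(V),1]^N$.

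**Theorem 3.** Algorithm 1 with $\alpha=\eta$ ensures $\mathrm{Reg}\le\Gamma C_{\mathcal F}$. For $V=1$ this gives:

- (Finite class) $\mathrm{Reg}\le K\log|\mathcal F|$;
- (Linear class) $\mathrm{Reg}\le K(d\log(1+BT)+4)$.

### 3.2 The Constant Cannot Be Improved

**Theorem 4.** Let $N\ge2K-1$, $M\ge2$ and $c<\Gamma\log M$. There is a class of $M$ functions with values in $(0,V]$ such that, for all large $T$, an adversary can force $\mathrm{Reg}\ge c$ on every oracle. This holds even if the oracle sees $x_t$ before predicting.

The construction has $K$ items whose common value is uncertain. If the oracle values all of them highly, the adversary offers them together and nothing is bought. If it values one of them low, the adversary offers that item with $K-1$ items of value $V$, and it is bought.

For large $V$, this shows that the improper rate of Foster et al. (2018) depends on seeing the assortment first.

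**Corollary 5.** Consider the unnormalized linear class with $d\ge2$, $B>1$ and $N\ge2K-1$. For all large $T$, the minimax regret lies between $\frac14Ke^{B/2}$ and $Ke^{B/2}C_{\mathcal F}$.

Zhang and Luo additionally require $f_t\in\mathrm{conv}(\mathcal F)$, although their reduction only uses $f_t(x)\in[0,1]^N$. Algorithm 1 drops this requirement, and any fast oracle for adversarial purchases must do so.

**Proposition 6.** There is a class of two functions with values in $[1/2,1]$ on which every oracle with $f_t\in\mathrm{conv}(\mathcal F)$ has worst-case expected regret $\Omega(\sqrt T)$.

## 4 MNL Regression with Stochastic Purchases

### 4.1 A Larger Learning Rate Leads to Better Regret

When purchases follow the model, the same rule tolerates a constant learning rate. The next lemma bounds its error on any assortment by the progress that the weights make on that assortment.

**Lemma 7.** Let $v$ be a random vector in $[0,V]^N$, and let $\hat v_j=\phi^{-1}(\mathbb E\phi(v_j))$. For every $S\in\mathcal S$ and every distribution $P$ on $S\cup\{0\}$,
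$$\mathrm{KL}(P\,\|\,\mu(S,\hat v))\le88L\,\Delta,\qquad\text{where }\ \Delta=-\sum_{i:P_i>0}P_i\log\mathbb E\sqrt{\mu_i(S,v)/P_i}.$$

**Theorem 8.** Algorithm 1 with $\alpha=1/2$ ensures $\mathrm{Est}\le88L\,C_{\mathcal F}$.

In particular, the exponential factor in Corollary 5 becomes $O(B+\log K)$.

### 4.2 A Lower Bound via Condorcet Cycles

The factor $L$ is necessary. Place $m\asymp L$ groups of items on a circle. Let each group have twice the value of the previous one, except at one unknown position where the values wrap around. For each adjacent pair of groups, almost all models agree that the odds are $2:1$. A purchase from such a pair therefore reveals only $O(1/m)$ nats. However, the odds of a single MNL model multiply to one around the circle, so the oracle incurs a constant error.

**Theorem 9.** There is a universal $c>0$ with the following property. Let $N\ge K\log_2(1+KV)$, $M\ge4$ and $T\ge1$. There are a class $\mathcal F$ of at most $M$ functions and an i.i.d. law for $(x_t,S_t)$ such that, for $f^\star$ uniform on $\mathcal F$, every oracle has expected KL error at least
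$$c\min\{1,\ L\log M/T\}$$
in each of the first $T+1$ rounds. This holds even if the oracle sees $x_t$ before predicting.

Thus the minimax value of $\mathrm{Est}$ is $\Theta(L\log M)$ for $T\ge L\log M$.

The offline rate follows as well. By Lemma 2, the loss is convex in $w$. Averaging $f_1,\dots,f_T$ in these coordinates therefore gives expected excess risk at most $88L\log|\mathcal F|/T$ from $T$ i.i.d. samples, and Theorem 9 matches this for $T\ge L\log|\mathcal F|$. Zhang and Luo's bound for empirical risk minimization has a factor $\log(K/\beta)$. In expectation, the dependence on $\beta$ can be removed, while no estimator of the values avoids $\log K$.

## 5 An Efficient Algorithm for Contextual MNL Bandits

Let $V=1$. In each round, the learner sees an arbitrary context $x_t$ and reward vector $r_t\in[0,1]^N$, picks $S_t$, and observes a stochastic purchase. With $R(S,v,r)=\sum_{i\in S}r_i\mu_i(S,v)$, the regret is
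$$\mathrm{Reg}_{\rm MNL}=\mathbb E\sum_{t\le T}\Big[\max_{S\in\mathcal S}R(S,f^\star(x_t),r_t)-R(S_t,f^\star(x_t),r_t)\Big].$$

We use the log-barrier strategy of Zhang and Luo, which they solve in time $\mathrm{poly}(N^K)$, with one modification. The barrier acts on the variables of the sales-based linear program (Davis et al., 2013; Gallego et al., 2015). Given $v=f_t(x_t)$ and $r=r_t$, let $y_i(q)=\mathbb E_{S\sim q}[\mu_0(S,v)\mathbf 1\{i\in S\}]$. Draw $S_t$ from
$$q_t\in\operatorname*{argmax}_{q\text{ a distribution on }\mathcal S}\ \sum_{i=1}^Nr_iv_iy_i(q)+\lambda\sum_{i=1}^N\log y_i(q).\tag{1}$$
The first sum equals $\mathbb E_{S\sim q}R(S,v,r)$. The objective depends on $q$ only through $y(q)$, which makes it tractable.

**Theorem 10.** Strategy (1), with the oracle of Theorem 8 and a suitable $\lambda>0$, ensures:

- (Finite class) $\mathrm{Reg}_{\rm MNL}=O\big(\sqrt{KNT\log K\log|\mathcal F|}\big)$;
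- (Linear class) $\mathrm{Reg}_{\rm MNL}=O\big(\sqrt{dKNT\log K\log(2+BT)}\big)$, in time $\mathrm{poly}(d,N,B,T)$.

For the linear class with adversarial contexts, Zhang and Luo obtain $T^{5/6}$ regret in polynomial time, $T^{3/4}$ in polynomial time for constant $K$, and $\sqrt T$ only inefficiently. Unlike Theorems 3 and 8, Theorem 10 is not claimed to be optimal in $K$.

## A Omitted Details in Sections 2 and 3

### A.1 Upper Bounds

**Proof of Lemma 1.** For a finite class, keep only the term $f=f^\star$. For the linear class, let $\varepsilon=1/(1+BT)$. The set $\{(1-\varepsilon)\theta^\star+\varepsilon\theta:\|\theta\|_2\le B\}$ has prior mass $\varepsilon^d$ and lies within distance $2/T$ of $\theta^\star$. Each loss is $2$-Lipschitz in $\theta$, so $\Lambda_T(f_\theta)-\Lambda_T(f^\star)\le4$ on this set. ∎

**Proof of Lemma 2.** Pad $S$ with items of value zero, so that we may take $S=[K]$. Put $z_j=1+Kv_j=w_j^{-\Gamma}$ and $Z=\sum_{j\le K}z_j$. Then
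$$\mu_0=K/Z,\qquad \mu_i=(z_i-1)/Z\quad(i\ne0).$$
Let $\ell=-\log\mu_i$. By continuity, it suffices to show $\ell''\ge\eta(\ell')^2$ along every line $s\mapsto w+sh$, at interior points of the cube.

Let $\tau_j=(\log z_j)'=-\Gamma h_j/w_j$. Then $\tau_j'=\eta\tau_j^2$, so $z_j''=(1+\eta)z_j\tau_j^2$. Let $\bar\tau$ and $\sigma^2$ be the mean and variance of $\tau_j$ under the weights $\pi_j=z_j/Z$. We get
$$(\log Z)'=\bar\tau,\qquad(\log Z)''=(1+\eta)\sigma^2+\eta\bar\tau^2.$$
For $i=0$, this gives $\ell''-\eta(\ell')^2=(1+\eta)\sigma^2\ge0$.

For $i\ne0$, put $\xi=(\log(z_i-1))'=z_i\tau_i/(z_i-1)$ and $\zeta=\bar\tau-\tau_i$. Then
$$\ell'=\bar\tau-\xi,\qquad \xi'=(1+\eta)\xi\tau_i-\xi^2,\qquad \xi-\tau_i=\xi/z_i.$$
Therefore
$$\begin{aligned}\ell''-\eta(\ell')^2&=(1+\eta)\sigma^2+(1-\eta)\xi^2-(1+\eta)\xi\tau_i+2\eta\xi\bar\tau\\&=(1+\eta)\sigma^2+(1-\eta)\xi^2/z_i+2\eta\xi\zeta.\end{aligned}$$
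Since $\sum_{j\ne i}\pi_j(\tau_j-\bar\tau)=\pi_i\zeta$, Cauchy–Schwarz gives
$$\sigma^2\ge\pi_i\zeta^2+\frac{\pi_i^2\zeta^2}{1-\pi_i}=\frac{z_i\zeta^2}{Z-z_i}\ge\frac{\eta^2z_i\zeta^2}{1-\eta^2}.$$
The last step uses $Z-z_i\le(K-1)(1+KV)=\eta^{-2}-1$. Substituting, we conclude that
$$\ell''-\eta(\ell')^2\ge\frac{\big(\eta z_i\zeta+(1-\eta)\xi\big)^2}{(1-\eta)z_i}\ge0.\qquad∎$$

**Proof of Theorem 3.** Lemma 2 and Jensen's inequality give $\ell_t(f_t)\le-\Gamma\log\mathbb E_{f\sim p_t}e^{-\eta\ell_t(f)}$. The right sides sum to $-\Gamma\log\mathbb E_{f\sim p_1}e^{-\eta\Lambda_T(f)}$. Now apply Lemma 1. ∎

### A.2 Lower Bounds

Put $A=1+(K-1)V$ and $b=\sqrt{A/K}$. Then $1\le b\le\sqrt V$ and $Kb=A/b=\Gamma$. Let $v^{(u)}$ give value $u$ to items $1,\dots,K$ and value $V$ to all other items.

**Lemma 11.** Let $N\ge2K-1$ and $\alpha>\eta$, and let $a<b$ be close enough to $b$. For every $\varepsilon\in(0,1/2]$ there is $\gamma>0$ such that, for all $\rho\in[\varepsilon,1-\varepsilon]$ and $\hat v\in[0,\infty)^N$,
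$$G(\rho,\hat v):=\max_{S\in\mathcal S,\ i\in S\cup\{0\}}\ \frac1\alpha\log\frac{\rho\,\mu_i(S,v^{(a)})^\alpha+(1-\rho)\,\mu_i(S,v^{(b)})^\alpha}{\mu_i(S,\hat v)^\alpha}\ \ge\gamma.$$

**Proof.** Consider the decreasing function $g(u)=(1+Ku)^{-\alpha}$ and the increasing function $h(u)=(u/(A+u))^\alpha$. Let
$$\psi(u)=-\frac{h'(u)}{g'(u)}=\frac AK\,u^{\alpha-1}\Big(\frac{1+Ku}{A+u}\Big)^{\alpha+1}.$$
At $u=b$,
$$\frac{b\,\psi'(b)}{\psi(b)}=\alpha-1+(\alpha+1)\frac{\Gamma-1}{\Gamma+1}=\frac{2(\alpha\Gamma-1)}{\Gamma+1}>0.$$
So $\psi$ is strictly increasing on $[a,b]$ when $a$ is close to $b$. Equivalently, $h\circ g^{-1}$ is strictly convex on $[g(b),g(a)]$.

Suppose that $G(\rho,\hat v)\le0$. For $k>K$, the pair $(S,i)=(\{k\},k)$ gives $\hat v_k\ge V$. Let $j\le K$ minimize $\hat v_j$, and put $u=\hat v_j$. The pairs $([K],0)$ and $(\{j,K+1,\dots,2K-1\},j)$ give, respectively,
$$g(u)\ge\rho g(a)+(1-\rho)g(b),\qquad h(u)\ge\rho h(a)+(1-\rho)h(b).$$
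By the first inequality, monotonicity and strict convexity,
$$h(u)\le(h\circ g^{-1})\big(\rho g(a)+(1-\rho)g(b)\big)<\rho h(a)+(1-\rho)h(b).$$
This contradicts the second inequality. Hence $G>0$ everywhere.

The function $G$ is lower semicontinuous. The pairs $(\{k\},0)$ show that it tends to infinity with $\|\hat v\|_\infty$, uniformly in $\rho$. Its infimum is therefore attained and positive. ∎

**Proof of Theorem 4.** Choose $\alpha>\eta$ and $0<\varepsilon\le1/M$ with $\alpha^{-1}\log((1-\varepsilon)M)\ge c$. Take $a$ and $\gamma$ from Lemma 11. The contexts are $0,1,\dots,M$. For $k\in[M]$, let $f^k(x)=v^{(a)}$ if $x=k$, and $f^k(x)=v^{(b)}$ otherwise.

The adversary maintains the probability vector $p_t(k)\propto e^{-\alpha\Lambda_{t-1}(f^k)}$. While $\max_kp_t(k)\le1-\varepsilon$, it lets $x_t$ be an index of largest weight. Then $\rho=p_t(x_t)\in[\varepsilon,1-\varepsilon]$, and it plays a pair $(S_t,i_t)$ attaining $G(\rho,f_t(x_t))$. After $n$ such rounds, telescoping gives
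$$\sum_{t\le n}\ell_t(f_t)\ge n\gamma-\frac1\alpha\log\Big(\frac1M\sum_ke^{-\alpha\Lambda_n(f^k)}\Big)=n\gamma+\min_k\Lambda_n(f^k)+\frac1\alpha\log\big(M\max_kp_{n+1}(k)\big).$$

The last term is nonnegative. So if this phase lasts all $T$ rounds, the regret is at least $T\gamma$, which exceeds $c$ for large $T$.

Otherwise, the regret is at least $c$ when the phase ends. From then on the adversary plays context $0$, where all functions agree. It picks an outcome to which the oracle gives at most their common probability, so the regret never decreases. ∎

**Proof of Corollary 5.** The upper bound is Theorem 3, since $\Gamma\le K\sqrt V$.

For the lower bound, we embed the construction above, with $M=2$ and with $e^{B-1}$ in place of $V$. Take $\theta^1=(B-1,1)$ and $\theta^2=(B-1,-1)$, which have norm at most $B$. Items beyond $K$ get the feature $(1,0)$. To give an item the value $u_1$ under $\theta^1$ and $u_2$ under $\theta^2$, where $u_1,u_2\in\{a,b\}$, use the feature
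$$\Big(\frac{\log(u_1u_2)}{2(B-1)},\ \frac12\log\frac{u_1}{u_2}\Big).$$
As $0\le\log b\le(B-1)/2$, its norm is at most $1$ when $a$ is close to $b$. Finally, the constant in Theorem 4 is at least $\sqrt{K(K-1)e^{B-1}}\log2>Ke^{B/2}/4$. ∎

**Proof of Proposition 6.** For $k,x\in\{1,2\}$, let $f^k(x)$ give every item value $1$ if $x=k$, and value $1/2$ otherwise. Draw $x_t$ uniformly, and always play $S_t=\{1\}$ and $i_t=0$. The loss $\log(1+v_1)$ is concave in $v_1$. Hence any $f_t\in\mathrm{conv}(\mathcal F)$ has expected loss at least $\bar\ell=\frac12(\log2+\log\frac32)$. The better of the two functions has total loss $T\bar\ell-\frac12\log\frac43\cdot|W_T|$, where $W_T$ is a sum of $T$ independent signs. Since $\mathbb E|W_T|=\Omega(\sqrt T)$, the claim follows. ∎

## B Omitted Details in Section 4

### B.1 Upper Bounds

The potential in Theorem 8 is the usual one for tempered posteriors (Zhang, 2006). Step 3 below adapts the comparison of KL and Hellinger distances under bounded likelihood ratios (Birgé and Massart, 1998). Our ratios are unbounded, and Steps 1 and 2 compensate for this.

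**Proof of Lemma 7.** Write $\mu_i=\mu_i(S,v)$ and $\hat\mu_i=\mu_i(S,\hat v)$.

*Step 1: $\mathbb E\mu_i\le e^{3L}\hat\mu_i$.* For $i=0$, this follows from $\hat\mu_0\ge e^{-L}$. For $i\neq0$, note that $\eta Ke^{-2L}\le-\phi'\le\eta K$ on $[0,V]$. Hence
$$\eta K\hat v_i\ge1-\phi(\hat v_i)=\mathbb E[1-\phi(v_i)]\ge\eta Ke^{-2L}\,\mathbb Ev_i.$$
It follows that $\hat\mu_i\ge e^{-L}\hat v_i\ge e^{-3L}\mathbb Ev_i\ge e^{-3L}\mathbb E\mu_i$.

*Step 2: if $\hat\mu_i>0$, then $\mathbb E\max\{\log(\mu_i/\hat\mu_i),-5L\}\le0$.* We use the notation from the proof of Lemma 2, at the point $\hat w=\mathbb Ew$ and in the direction $h=w-\hat w$. Let $J$ be the derivative of $\log\mu_i$ there. It is linear in $h$, so $\mathbb EJ=0$. By Lemma 2, $(\mu_i/\hat\mu_i)^\eta\le1+\eta J$, so $\log(\mu_i/\hat\mu_i)\le J$. It remains to show that $J\ge-5L$.

Here $\tau_j=\Gamma(1-(\hat z_j/z_j)^\eta)$, with $z_j,\hat z_j\in[1,e^L]$ and $\eta L\le1$. We have $1-e^{-x}\le x$ for all $x$, and $e^x-1\le2x$ on $[0,1]$. These give
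$$-2\log\hat z_j\le\tau_j\le L.$$
For $i=0$ we get $J=-\bar\tau\ge-L$. For $i\ne0$,
$$J=\xi-\bar\tau\ge-\frac{2\hat z_i\log\hat z_i}{\hat z_i-1}-L\ge-2(L+1)-L\ge-5L.$$

*Step 3: a bound for each outcome.* We may assume $\Delta<\infty$. Fix $i$ with $P_i>0$. Then $\mathbb E\mu_i>0$, so $\hat\mu_i>0$ by Step 1. Put $Y=\mu_i/P_i$, $\hat Y=\hat\mu_i/P_i$ and $m=\mathbb E\sqrt Y$, and define
$$D_i=\mathbb EY-1-2\log m=\mathbb E(\sqrt Y-1)^2+2(m-1-\log m)\ge\mathbb E(\sqrt Y-1)^2.$$
We claim that
$$-\log\hat Y\le1-\mathbb EY+44L\,D_i.\tag{2}$$

Suppose first that $\hat Y\ge e^{-6L}$. Step 2 gives $-\log\hat Y\le\mathbb E\min\{-\log Y,11L\}$. So it suffices to check that, for all $s\ge0$,
$$\min\{-2\log s,\ 11L\}\le1-s^2+44L(s-1)^2.$$
For $s<1/2$, the right side exceeds $11L$. For $s\ge1/2$, the bound $\log s\ge1-1/s$ gives
$$s^2-1-2\log s\le(s-1)^2(s+2)/s\le5(s-1)^2.$$

Suppose now that $\hat Y<e^{-6L}$. Step 1 gives $m^2\le\mathbb EY\le\hat Y^{1/2}<1$. Hence $D_i\ge-1-\frac12\log\hat Y\ge-\frac13\log\hat Y$, and (2) holds again.

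*Step 4: summing.* Let $\varepsilon=1-\sum_{i:P_i>0}\mathbb E\mu_i\ge0$. Multiply (2) by $P_i$ and sum over $i$ to get
$$\mathrm{KL}(P\,\|\,\hat\mu)\le\varepsilon+44L(2\Delta-\varepsilon)\le88L\Delta.\qquad∎$$

**Proof of Theorem 8.** Let $W_t=\mathbb E_{f\sim p_1}e^{-(\Lambda_t(f)-\Lambda_t(f^\star))/2}$, so $W_0=1$. Condition on the past and on $(x_t,S_t)$. The expectation of $-\log(W_t/W_{t-1})$ is then the quantity $\Delta$ of Lemma 7, for $P=\mu(S_t,f^\star(x_t))$ and $v=f(x_t)$ with $f\sim p_t$. Summing over $t$ and applying Lemma 1 gives $\mathrm{Est}\le88L\,\mathbb E[-\log W_T]\le88L\,C_{\mathcal F}$. ∎

### B.2 Proof of Theorem 9

Let $k=\lfloor K/2\rfloor$ and $m=\lfloor\frac12\log_2(kV)\rfloor$. Since $1+KV\le4kV$, we have $L\le2m+4$. Both constructions below include a *null* context, on which all functions agree.

If $m<4$, then $L$ is bounded and a standard construction suffices. Take $n=\lfloor\log_2M\rfloor$ contexts, on each of which item $1$ independently has value $1/2$ or $1$. Each has probability $1/(2\max\{n,T\})$, the null context has the remaining probability, and $S_t=\{1\}$. With probability at least $n/(4\max\{n,T\})$, the current context is non-null and has not appeared before. On this event the expected KL error is at least a positive constant. From now on, assume $m\ge4$.

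*Construction.* Take disjoint groups $G_j$, $j\in\mathbb Z_m$, of $k$ items each. For $u\in\mathbb Z_m$, let $v^u$ give each item of $G_j$ the value
$$\frac1k\,2^{\,m+((j-u-1)\bmod m)}\le V,$$
and give all other items value $1$. Let $S^j=G_j\cup G_{j+1}$. Under $v^u$, the no-purchase probability on $S^j$ is at most $1/m$. For $j\ne u$, the group $G_{j+1}$ has twice the total value of $G_j$.

The non-null contexts are the maps $x:[M]\to\mathbb Z_m$, and $f^a(x)=v^{x(a)}$ for $a\in[M]$. In each round, the context is a uniformly random map with probability $\rho=\min\{1,m\log M/(32T)\}$, and is null otherwise. Independently, $S_t=S^j$ for a uniform $j$. Let $f^\star=f^a$ with $a$ uniform.

*The data reveal little.* Let $Q^j$ put mass $1/m$ on no purchase. It splits the rest between $G_j$ and $G_{j+1}$ in the ratio $1:2$, uniformly within each group. The likelihood ratio of $\mu(S^j,v^u)$ to $Q^j$ is at most $\frac m{m-1}$ if $j\ne u$, and at most $\frac{3m}{m-1}$ if $j=u$. Hence
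$$\frac1m\sum_j\mathrm{KL}(\mu(S^j,v^u)\,\|\,Q^j)\le\frac1{m-1}+\frac{\log3}m\le\frac4m.$$
The law $Q^j$ does not depend on $a$. By the chain rule, the mutual information between $a$ and a history of at most $T$ rounds is at most $4\rho T/m\le\frac18\log M$. Let $\pi$ be the posterior of $a$ given this history. Fano's inequality gives
$$\mathbb E\|\pi\|_\infty\le\frac18+\frac{\log2}{\log M}\le\frac58.$$

*The wrap-around position stays hidden.* For a fresh uniform map $x$,
$$\mathbb E_x\sum_u\pi(x^{-1}(u))^2\le\|\pi\|_2^2+\frac1m\le\|\pi\|_\infty+\frac14.$$
So any guess of $x(a)$ based on the history and $x$ is correct with probability at most
$$\mathbb E\max_u\pi(x^{-1}(u))\le\sqrt{7/8}\le15/16.\tag{3}$$

*A single model must err.* Let $\hat v$ be the prediction on $x$. If it gives some group total value zero, the expected error is infinite. Otherwise, let $\delta_j$ be the logarithm of the ratio of the predicted totals of $G_{j+1}$ and $G_j$. Then $\sum_j\delta_j=0$. The function
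$$g(\delta)=\mathrm{KL}\Big(\mathrm{Ber}(\tfrac23)\,\Big\|\,\mathrm{Ber}\big(\tfrac1{1+e^{-\delta}}\big)\Big)$$
is convex and nonnegative, with $g(0)>0$. Hence $\sum_jg(\delta_j)\ge mg(0)$.

Let $\hat u$ be an index maximizing $g(\delta_j)$, and let $u=x(a)$. If $u\ne\hat u$, then $\sum_{j\ne u}g(\delta_j)\ge mg(0)/2$. For $j\ne u$, a purchase from $S^j$ occurs with probability at least $3/4$, so the chain rule gives
$$\mathrm{KL}(\mu(S^j,v^u)\,\|\,\mu(S^j,\hat v))\ge\tfrac34g(\delta_j).$$
By (3), the expected error in the round is at least $\rho\cdot\frac1{16}\cdot\frac38g(0)$. Since $m\ge L/3$, the theorem follows. ∎

## C Omitted Details in Section 5

### C.1 Regret Bound in Theorem 10

Fix a round. Write $v^\star=f^\star(x_t)$, $q=q_t$ and $y=y(q)$, and omit $r$ from $R$. Put $\delta_i=\sqrt{v_i}-\sqrt{v_i^\star}$ and $X_S=\mu_0(S,v)\sum_{i\in S}\delta_i^2$.

Let $\omega$ be the angle between $a=(\sqrt{v_i})_{i\in S\cup\{0\}}$ and $b=(\sqrt{v^\star_i})_{i\in S\cup\{0\}}$. Then
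$$\frac{X_S}{K+1}\le\frac{\sum_{i<j}(a_ib_j-a_jb_i)^2}{\|a\|^2\|b\|^2}=\sin^2\omega\le\frac{\|a-b\|^2}{\|a\|^2}=X_S.$$
The first inequality keeps the terms with $i=0$, and the equality after it is Lagrange's identity. Moreover, $\cos\omega$ is the Hellinger affinity of $\mu(S,v)$ and $\mu(S,v^\star)$. So their total variation distance is at most $\sin\omega$, and their KL divergence is at least $\sin^2\omega$. With $D=\sum_iy_i\delta_i^2=\mathbb E_{S\sim q}X_S$, we obtain
$$|R(S,v)-R(S,v^\star)|\le\sqrt{X_S},\qquad D\le(K+1)\,\mathbb E_{S\sim q}\mathrm{KL}(\mu(S,v^\star)\,\|\,\mu(S,v)).$$

Let $S^\star$ be optimal for $v^\star$, and let $U=\mu_0(S^\star,v)\sum_{i\in S^\star}1/y_i$. First-order optimality of (1) in the direction of $S^\star$ gives
$$R(S^\star,v)-\mathbb E_qR(S,v)+\lambda U\le\lambda N.\tag{4}$$
Since $\delta_i^2\le D/y_i$, we have $X_{S^\star}\le UD$. By (4) and the AM–GM inequality,
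$$R(S^\star,v^\star)-\mathbb E_qR(S,v^\star)\le\sqrt{UD}+\lambda(N-U)+\sqrt D\le\lambda(N+1)+\frac D{2\lambda}.$$
Summing over rounds gives $\mathrm{Reg}_{\rm MNL}\le\lambda(N+1)T+(K+1)\mathrm{Est}/(2\lambda)$. Now apply Theorem 8 and take $\lambda=\sqrt{KLC_{\mathcal F}/(NT)}$.

### C.2 Running Time in Theorem 10

*Solving (1).* With $y_0=\mathbb E_q\mu_0(S,v)$, every $y(q)$ satisfies
$$0\le y_i\le y_0,\qquad y_0\le\sum_{i=1}^Ny_i\le Ky_0,\qquad y_0+\sum_{i=1}^Nv_iy_i=1.$$
Conversely, given such a $y$, lay intervals of lengths $y_i/y_0$ end to end. Select the items whose intervals meet a uniformly shifted copy of $\mathbb Z$. This systematic sampling gives a distribution $\nu$ on at most $N+1$ sets of $\mathcal S$, with marginals $y_i/y_0$. Then $q(S)=y_0\nu(S)/\mu_0(S,v)$ is a distribution with $y(q)=y$.

So (1) is a concave program with $O(N)$ variables and linear constraints. It suffices to solve it to additive accuracy $\lambda/10$. Indeed, if $y^\circ$ is optimal and $s_i=y_i/y_i^\circ$, first-order optimality shows that the optimality gap of $y$ is at least $\lambda\sum_i(s_i-1-\log s_i)$. Hence each $s_i$ lies in $[1/2,2]$, and the predicted reward drops by at most $\lambda N$. Thus (4) holds with $\lambda U/2$ in place of $\lambda U$ and $2\lambda N$ in place of $\lambda N$. This changes only constants.

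*Computing the oracle.* For the linear class, $p_t$ has density proportional to $e^{-F}$ on the ball of radius $B$, where $F$ is convex and $T$-Lipschitz. Such a density can be sampled within total variation distance $\varepsilon'$ using $\mathrm{poly}(d,B,T,1/\varepsilon')$ operations and evaluations of $F$ (Lovász and Vempala, 2006).

Let $\varepsilon=1/(KT)$. For $V=1$, the map $\phi^{-1}$ is $2(K+1)$-Lipschitz on $[\phi(1),1]$. By Hoeffding's inequality, polynomially many samples therefore give $v'\in[0,1]^N$ with $\|v'-f_t(x_t)\|_\infty\le\varepsilon$, except with probability $\varepsilon^2$. We use the values $\tilde v_i=\min\{1,v_i'+\varepsilon\}$.

If the estimate succeeds, then $f_{t,i}(x_t)\le\tilde v_i\le f_{t,i}(x_t)+2\varepsilon$. So the loss grows by at most $2K\varepsilon$, for every assortment and outcome. If it fails, the loss is at most $\log((K+1)/\varepsilon)$. Theorem 8 holds for any adaptive choice of assortments, so the implemented oracle has $\mathrm{Est}\le88L\,C_{\mathcal F}+O(1)$. ∎
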